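\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\nsnr}{\mathrm{nSNR}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\avg}{avg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\title{Universal Compressive Phase Retrieval\\ from Logarithmically Many Fourier Masks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
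A diffraction experiment records the squared modulus of the Fourier transform of a masked signal. For a structured signal, one would like to use few masks and to read few detector pixels. We construct $\mathcal{O}(\log M)$ masks in $\CC^M$ whose diffraction patterns are locally decodable: for every signal, the relative phase of two random Fourier measurements can usually be computed from $\mathrm{polylog}(M)$ intensities. This makes compressive phase retrieval tractable for general signal models. If the structure is described by a norm with Gaussian width $w$, then one eigenvector computation and one convex program stably recover all structured signals from $(1+w^2)\,\mathrm{polylog}(M)$ pixels. This gives $k\,\mathrm{polylog}(M)$ pixels for signals that are $k$-sparse in an arbitrary orthonormal basis, and $r\sqrt{M}\,\mathrm{polylog}(M)$ pixels for images of rank $r$. The masks do not depend on the structure, and their number is optimal up to a constant factor. Above a polylogarithmic signal-to-noise ratio, the error is linear in the noise with an absolute constant.
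\end{abstract}

\section{Introduction}

Far-field detectors record the intensity of a wave and lose its phase. The experimenter compensates by placing masks next to the object. To fix a model, index the signal $x\in\CC^M$ by a grid $\Lambda=\ZZ_p^D$, with $p$ prime and $M=p^D$; other image sizes can be padded with zeros. Write $\chi_\omega(j)=\mathrm{e}^{-2\pi\ii\,\omega\cdot j/p}$. A \emph{pixel} is a pair $(d,\omega)$ consisting of a mask $d\in\CC^M$ and a frequency $\omega\in\Lambda$, and reading it returns
\begin{equation}\label{eq:pixel}
z=\Big|\sum_{j\in\Lambda}d(j)\chi_\omega(j)x_j\Big|^2+\nu,
\end{equation}
where $\nu$ is noise. The $M$ pixels of one mask form a coded diffraction pattern.

Much is known when whole patterns are read. Bandeira, Chen and Mixon~\cite{BCM} used the polarization method~\cite{ABFM} to build $\mathcal{O}(\log M)$ masks that determine every signal from noiseless data. For independent random masks and a fixed signal, the number of masks needed by PhaseLift was reduced from $\mathcal{O}(\log^4M)$~\cite{CLS} to $\mathcal{O}(\log^2M)$~\cite{GKK}, and recently to $\mathcal{O}(\log M)$~\cite{HL}, with stability up to logarithmic factors~\cite{CJWX}. These results use on the order of $M\log M$ pixels or more, however simple the signal is.

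Compressive phase retrieval~\cite{MRB} asks for a number of measurements governed by the complexity of the signal. The main obstacle is computational. Even for independent Gaussian measurement vectors, natural semidefinite relaxations need about $k^2$ intensities to recover a $k$-sparse signal~\cite{LV}. Bandeira and Mixon~\cite{BM} avoided this obstacle by design. They let pairs of Gaussian vectors interfere along the edges of an expander, recover the phases, and then solve a linear inverse problem, using $\mathcal{O}(k\log M)$ intensities. Nested designs later achieved $\mathcal{O}(k\log(M/k))$~\cite{IVW,BR15}. Implemented as in \eqref{eq:pixel}, all of these designs spend a new mask on each measurement.

Less is known when both masks and pixels are scarce. Yapar, Pohl and Boche~\cite{YPB} use four masks and $\mathcal{O}(k\log M)$ pixels. They need a nonzero entry at a known location to serve as a reference, and they do not prove an error bound. PhaseCode~\cite{PYLR} has a variant, built from masks and lenses, for signals with a sparse spectrum. Message passing performs well in experiments~\cite{SR}. We know of no published polynomial-time method that stably recovers all $k$-sparse signals from $k\,\mathrm{polylog}(M)$ pixels of $\mathrm{polylog}(M)$ masks, even for sparsity in the standard basis. Images, moreover, tend to be sparse in other bases, such as wavelets.

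The conclusion of~\cite{BM} points out that polarization can accommodate other kinds of structure, and it asks for stability with Fourier masks. We treat both matters together.

\begin{problem}[Structured phase retrieval from Fourier masks]\label{prob}
Find a small set of masks such that, for any given type of structure, all structured signals can be recovered efficiently and stably from a number of pixels nearly proportional to the complexity of the structure.
\end{problem}

Our main result, Theorem~\ref{thm:main}, solves Problem~\ref{prob} for structure described by a norm. It uses $\mathcal{O}(\log M)$ masks, which is optimal. The number of pixels is within a polylogarithmic factor of the squared Gaussian width, the usual benchmark for Gaussian measurements \emph{with} phases~\cite{CRPW}. The guarantee requires a polylogarithmic signal-to-noise ratio, and we have not tried to make the powers of the logarithm small. The central step is to recover phases locally, without looking at most of the pattern and without using the structure of the signal.

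Throughout, $\|\cdot\|$ is the Euclidean norm, inner products are linear in the first argument, and $\avg$ denotes a uniform average. We write $\sgn y=y/|y|$, with $\sgn 0=1$. A standard complex Gaussian has $\EE|g|^2=1$. The dimension $M$ is always assumed to be sufficiently large.

\section{The Local Polarization Procedure (LPP)}\label{sec:lpp}

Take base masks $d_a$ for $a\in\ZZ_L$, where $L$ is even and at least a large constant times $\log M$. To each \emph{vertex} $v=(a,\omega)$ of $V:=\ZZ_L\times\Lambda$ corresponds the linear measurement
\[
y_x(v):=\sum_{j}d_a(j)\chi_\omega(j)x_j=\langle x,\varphi_v\rangle,\qquad \varphi_v:=\overline{d_a\chi_\omega}.
\]
Let $\zeta=\mathrm{e}^{2\pi\ii/3}$, $v=(a,\omega)$ and $v'=(b,\omega+s)$. The pixel $(d_a+\zeta^r\chi_sd_b,\,\omega)$ measures $|y_x(v)+\zeta^ry_x(v')|^2$, and
\begin{equation}\label{eq:polar}
\overline{y_x(v)}\,y_x(v')=\frac13\sum_{r=0}^2\zeta^{-r}\big|y_x(v)+\zeta^ry_x(v')\big|^2 .
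\end{equation}
Three masks therefore compare the phases of $v$ and $v'$, and also those of all translates of this pair~\cite{BCM}.

For compressed sensing we want the phases at a few random vertices. Their frequency differences are essentially all distinct, so comparing them directly would take too many masks. We will instead carry the phase along paths whose steps come from a fixed set of shifts. A path is useless if $y_x$ is small at one of its vertices. This typically happens on a constant fraction of $V$, so a single long path almost always fails. An unfavorable signal may even darken some base masks entirely, which disables the shifts attached to them. We handle the first problem with detours, and the second by storing the shifts in an erasure-correcting code.

We use three standard objects.
\begin{itemize}
\item For every large even $n$ there is a union of $16$ perfect matchings on $n$ vertices whose normalized adjacency matrix has second largest eigenvalue at most $\frac12$~\cite{Friedman}. We call such a graph an \emph{expander}.

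\item There are absolute constants $c\geq2$ and $0<\alpha<1$ such that, for every large even $L$, there are $L/2$ subsets of $\ZZ_L$, called \emph{checks}, with the following properties. Each check has at most $c$ elements, each element lies in at most $c$ checks, and
\begin{equation}\label{eq:unique}
\text{if $|S|\leq\alpha L$, then at least half of the $a\in S$ have a check $J$ with $J\cap S=\{a\}$.}
\end{equation}
Indeed, take a bipartite graph with degrees $c/2$ and $c$ in which every such $S$ has at least $\frac34\cdot\frac c2|S|$ neighbors~\cite{SS}. Then at least $\frac c4|S|$ checks meet $S$ exactly once.

\item There are $s_a'\in\Lambda$, $a\in\ZZ_L$, such that
\begin{equation}\label{eq:bias}
\Big|\avg_{a}\chi_{s'_a}(j)\Big|\leq\frac1{3c}\qquad\text{for all }j\neq0.
\end{equation}
A random choice works, by Hoeffding's inequality and a union bound (see~\cite{AR}).
\end{itemize}

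We also choose shifts $s_a\in\Lambda$, $a\in\ZZ_L$, such that
\begin{equation}\label{eq:code}
\sum_{a\in J}s_a=0\qquad\text{for every check }J.
\end{equation}
These are $L/2$ homogeneous equations over the field $\ZZ_p$, so some $L/2$ of the $s_a$ may be prescribed freely. Among them we place the vectors $2^ie_\ell$ for $0\leq i<\lceil\log_2p\rceil$ and $1\le \ell\leq D$, of which there are at most $2\log_2M$. Every $t\in\Lambda$ is then a sum of at most $L$ of the $s_a$.

Fix an expander $H$ on $\ZZ_L$. Let $\Gamma$ be the graph on $V$ that joins $(a,\omega)$ to $(a,\omega+s_a)$, to $(a,\omega+s_a')$, and to $(b,\omega)$ for each edge $ab$ of $H$. Its degree is at most $20$. By \eqref{eq:polar}, all vertices and edges of $\Gamma$ can be measured with $31L$ masks.

A \emph{route for $t\in\Lambda$} is a random subset of $\Lambda$ that contains $0$ and $t$. Each use of a route below means a new independent draw. If $P$ is a route for $t$, then $P-t$ is a route for $-t$. Algorithm~\ref{alg:combine} puts routes in series and adds a parallel copy at a random offset. This is an adaptation of the relay circuits of Moore and Shannon~\cite{MS}. Related routing problems arise in fault-tolerant networks~\cite{DPPU,BaMi}; our network has the additional constraint of being invariant under translations.

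\begin{algorithm}[ht]
\caption{Combining routes}\label{alg:combine}
\KwIn{Routes $P_1,\dots,P_\ell$ for $t_1,\dots,t_\ell$, with $\ell\leq c$}
\KwOut{A route for $t_1+\dots+t_\ell$}
Draw two independent copies $P,P'$ of $\{0\}\cup\bigcup_{i}(t_1+\dots+t_{i-1}+P_i)$\;
Draw $a\in\ZZ_L$ uniformly and return $P\cup(s_a'+P')$\;
\end{algorithm}

By \eqref{eq:code}, each check containing $a$ offers a way around the shift $s_a$. Algorithm~\ref{alg:route} prepares all of these alternatives, recursively, because we do not know which ones the signal will block.

\begin{algorithm}[ht]
\caption{Building a route}\label{alg:route}
\KwIn{$t\in\Lambda$}
\KwOut{A route for $t$}
Set $P_a\leftarrow\{0,s_a\}$ for all $a$\;
\For{$\lceil\log_2L\rceil$ rounds}{
For every check $J$ and $a\in J$, combine the routes $P_b-s_b$, $b\in J\setminus\{a\}$, into a route $P_{a,J}$ for $s_a$\;
For every $a$, set $P_a\leftarrow P_a\cup\bigcup_{J\ni a}P_{a,J}$\;
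}
Write $t$ as a sum of at most $L$ shifts $s_a$, and combine their routes in pairs along a balanced binary tree (if $t=0$, return $\{0\}$)\;
\end{algorithm}

A round multiplies the largest size of a route by at most $1+2c^2$, and a level of the tree multiplies it by at most $4$. The output thus has at most $L^\kappa$ elements, for an absolute integer $\kappa$. Put
\[
R:=L^{\kappa+1}.
\]
The \emph{window} of two vertices $v=(a,\omega)$ and $v'=(a',\omega')$ is $W=\ZZ_L\times(\omega+P)$, where $P$ is drawn from the route for $\omega'-\omega$. It has at most $R$ vertices, so at most $30R$ pixels measure all edges of $\Gamma$ inside it. Algorithm~\ref{alg:path} uses the brightest path in the window.

\begin{algorithm}[ht]
\caption{Relative phase from a window}\label{alg:path}
\KwIn{Vertices $v,v'$, their window $W$, and noisy values $\hat e$ of \eqref{eq:polar} on the edges inside $W$}
\KwOut{An estimate of $\sgn y_x(v)\,\overline{\sgn y_x(v')}$}
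Find a simple path from $v'$ to $v$ inside $W$ on which the smallest $|\hat e|$ is as large as possible (use a maximum spanning forest)\;
Return the product of $\sgn\hat e$ along the path, or $0$ if there is no path\;
\end{algorithm}

LPP compares a list of vertices along a second expander and merges the results by angular synchronization~\cite{Singer}, as in~\cite{ABFM,BM}.

\begin{algorithm}[ht]
\caption{Local Polarization Procedure (LPP)}\label{alg:lpp}
\KwIn{Vertices $v_1,\dots,v_n$, an expander $G$ on $\{1,\dots,n\}$, and a measured window of $v_i,v_{i'}$ for each edge $ii'$ of $G$}
\KwOut{Estimates $\hat\theta_i$ of $\sgn y_x(v_i)$, up to a common phase}
For each edge $ii'$, compute $\hat\rho_{ii'}$ by Algorithm~\ref{alg:path} and set $\hat\rho_{i'i}=\overline{\hat\rho_{ii'}}$\;
Form the Hermitian matrix $\hat A$ with entries $\hat\rho_{ii'}/16$ on the edges of $G$, adding over parallel edges\;
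Compute a unit eigenvector $u$ for the largest eigenvalue of $\hat A$ and return $\hat\theta_i=\sgn u_i$\;
\end{algorithm}

\section{Structured Phase Recovery Algorithm}\label{sec:alg}

We describe structure by a norm $\|\cdot\|_\sharp$ on the complex vector space $\CC^M$. With $g$ a standard complex Gaussian vector, the \emph{Gaussian width} of a set $T$ is $w(T):=\EE\sup_{h\in T}\re\langle h,g\rangle$. We attach to the norm the set and the defect
\begin{align}
T_\sharp&:=\{h:\|h\|\leq1,\ \|h\|_\sharp\leq2\},\notag\\
\sigma(x)&:=\tfrac12\sup_{h}\big(\|x\|_\sharp+\|h\|_\sharp-2\|h\|-\|x+h\|_\sharp\big)\geq0.\label{eq:sigma}
\end{align}
The structured signals are those with $\sigma(x)=0$; this is a form of decomposability~\cite{NRWY}. Taking $h=-x$ shows that $\|x\|_\sharp\leq\|x\|+\sigma(x)$. Here are three standard examples.
\begin{itemize}
\item \emph{Sparsity in any orthonormal basis $\Psi$.} Take $\|h\|_\sharp=\|\Psi^*h\|_1/\sqrt k$. Then $w(T_\sharp)^2=\mathcal{O}(k\log M)$, and $\sqrt k\,\sigma(x)$ is at most the $\ell_1$ norm of $\Psi^*x$ outside its $k$ largest entries.
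\item \emph{Block sparsity, with blocks $I$ of size $\ell$.} Take $\|h\|_\sharp=\sum_I\|h_I\|/\sqrt k$. Then $w(T_\sharp)^2=\mathcal{O}(k\ell+k\log M)$, and $\sigma(x)=0$ if $x$ has at most $k$ nonzero blocks.
\item \emph{Square images of rank $r$.} Take the nuclear norm divided by $\sqrt r$. Then $w(T_\sharp)^2=\mathcal{O}(r\sqrt M)$, and $\sqrt r\,\sigma(x)$ is at most the sum of the singular values of $x$ after the first $r$.
\end{itemize}
In each case, the width is at most twice the expected dual norm of $g$. The bound on $\sigma$ follows from the triangle inequality, applied separately to the leading terms and to the rest. In the last example one first uses Mirsky's inequality: the nuclear norm of $x+h$ is at least the $\ell_1$ distance between the ordered singular values of $x$ and those of $h$.

The design depends on the structure only through a number $w\geq w(T_\sharp)$, and the masks do not depend on it at all.

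\medskip
\noindent\textbf{Measurement Design}
\begin{itemize}
\item Let $L$ be the least even integer above $c_0\log M$, for a large constant $c_0$. Draw the base masks with independent standard complex Gaussian entries, and form the $31L$ masks of Section~\ref{sec:lpp}.
\item Let $n$ be the least even integer above $L^4R^2(1+w^2)$, and let $m=240Rn$. Draw $v_1,\dots,v_m$ independently and uniformly from $V$, and read $z_i=|y_x(v_i)|^2+\nu_i$.
\item Fix an expander $G$ on $\{1,\dots,n\}$ and orient its $8n$ edges. For each edge $ii'$, draw a window of $v_i,v_{i'}$ and measure the edges of $\Gamma$ inside it.
\end{itemize}

\noindent\textbf{Structured Phase Retrieval Procedure}
\begin{itemize}
\item Run LPP on $v_1,\dots,v_n$, and compute
\[
b:=\avg_{i\leq m}\sqrt{(z_i)_+},\qquad q:=\frac{4b}{\pi}\avg_{i\leq n}\hat\theta_i\varphi_{v_i}.
\]
\item Return a minimizer $\tilde x$ of the convex function
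\begin{equation}\label{eq:F}
F(\xi):=\avg_{i\leq m}\big(|y_\xi(v_i)|^2-z_i\big)_+-\re\langle\xi,q\rangle+\frac b{10}\|\xi\|_\sharp .
\end{equation}
\end{itemize}

The last step is a penalized form of the anchored regression of Bahmani and Romberg~\cite{BR19}; see also~\cite{HV}. Such programs need an anchor correlated with $x$, and LPP supplies it. In the three examples, \eqref{eq:F} is a second-order cone or semidefinite program of polynomial size.

The number $N$ of pixels read, counted with repetitions, satisfies $m\leq N\leq2m$. Let $\nu\in\mathbb{R}^N$ collect all the noise, which may be adversarial. A typical intensity has size $\|x\|^2$, so we define
\[
\nsnr:=\frac{N\|x\|^2}{\|\nu\|_1}\geq\frac{\sqrt N\|x\|^2}{\|\nu\|}.
\]
Up to a constant, the right-hand side is the normalized signal-to-noise ratio of~\cite{BM}, written in our scaling.

\section{Recovery and Stability Guarantees}

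We first show that the base masks behave like Gaussian measurements on all signals at once. We then analyze LPP, and finally the convex program. We use symmetrization, the Sudakov--Fernique comparison and Sudakov's minoration in their standard forms~\cite{LT}.

\subsection{Guarantees for the Masks}

The following property takes the place of the projective uniformity and the erasure-robust restricted isometry of~\cite{BM}. Let $\mathbb{B}$ denote the unit ball of $\CC^M$.

\begin{definition}[Gaussian lists]
Let $T\subseteq\mathbb{B}$. A list $U$ of vertices is \emph{$(T,\varepsilon)$-Gaussian} if, for all $x,h\in T$, a uniformly random entry $v$ of $U$ can be coupled with a standard complex Gaussian vector $g$ so that
\[
\EE\big\|\big(y_x(v),y_h(v)\big)-\big(\langle x,g\rangle,\langle h,g\rangle\big)\big\|\leq\varepsilon .
\]
\end{definition}

By Kantorovich duality, this says that the two laws give the same mean, up to $\varepsilon$, to every $1$-Lipschitz function on $\CC^2$.

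The next lemma rests on a count of information, in the spirit of~\cite{RZ}. A signal may be chosen after seeing the masks, but its $s$ largest entries are described by $\mathcal{O}(s\log M)$ bits. They can therefore bias the $sL$ mask values at their positions only slightly. To turn this into a coupling we use Talagrand's inequality~\cite{Talagrand}: if $\Delta$ has density $f$ with respect to the standard complex Gaussian measure $\gamma$ on $\CC^L$, then the Knothe--Rosenblatt map sends $\Delta$ to a vector $\Delta'$ of law $\gamma$ with
\begin{equation}\label{eq:T2}
\EE\|\Delta-\Delta'\|^2\leq\EE\log f(\Delta).
\end{equation}

\begin{lemma}[Full patterns]\label{lem:full}
Let $\log M\leq L\leq M$, let $\psi\colon\CC^2\to\mathbb{R}$ be $1$-Lipschitz, and let $\bar\psi$ be its standard complex Gaussian mean. With probability at least $1-2M^{-2}$, every orthonormal pair $x,h\in\CC^M$ satisfies
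\[
\avg_{v\in V}\psi\big(y_x(v),y_h(v)\big)\leq\bar\psi+9\sqrt{\frac{\log M}L}.
\]
\end{lemma}

\begin{proof}
For an $M\times2$ matrix $X$ with rows $X_j\in\CC^2$, write $y_X(a,\omega)=\sum_jd_a(j)\chi_\omega(j)X_j$. Let $\mathbf{d}(j)=(d_a(j))_a\in\CC^L$.

\emph{Rounding.} Given $X^0$ with orthonormal columns, multiply it by $1-1/M$ and round all real and imaginary parts toward zero to multiples of $M^{-2}$. The result $X$ satisfies
\[
\|X\|_{\mathrm{op}}\leq1,\qquad\|X-X^0\|_F\leq3/M,\qquad\|X\|_F^2\geq2-9/M .
\]
Except with probability $M2^L\mathrm{e}^{-5L}\leq M^{-3}$, we have $\|\mathbf{d}(j)\|^2\leq10L$ for all $j$. By Parseval's identity, rounding then changes the average of $\psi$ by at most $3\sqrt{10}/M\leq\sqrt{\log M/L}$. Let $\mathcal{E}$ be the event that one of the finitely many rounded matrices satisfies
\begin{equation}\label{eq:violate}
\avg_v\psi(y_X(v))>\bar\psi+8\sqrt{\log M/L}.
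\end{equation}
It suffices to prove $\PP(\mathcal{E})\leq M^{-2}$. Suppose otherwise. For the rest of the proof we condition on $\mathcal{E}$, and we let $X$ be the first matrix, in a fixed order, that satisfies \eqref{eq:violate}.

\emph{Information.} Order the indices as $j_1,\dots,j_M$ so that the weights $\lambda_i=\|X_{j_i}\|^2$ are nonincreasing, breaking ties by a fixed rule. Note that $\lambda_1\leq1$ and $\sum_i\lambda_i\leq2$. Put $A_i=(j_i,X_{j_i})$ and $\Delta_i=\mathbf{d}(j_i)$. Each label $A_i$ takes at most $M(2M^2+1)^4\leq M^{10}$ values.

Reveal $A_1,\Delta_1,A_2,\Delta_2,\dots$ in this order, and let $\FF_i$ be generated by everything up to and including $A_i$. Let $\pi_i$ be the conditional probability of the observed $A_i$ given what precedes it. Let $f_i$ be the conditional density of $\Delta_i$ given $\FF_i$, with respect to $\gamma$, at the observed value.

Before conditioning, the vectors $\mathbf{d}(j)$ at any fixed distinct indices are independent with law $\gamma$. Hence $(A_1,\Delta_1,\dots,A_s,\Delta_s)$ has density at most $1/\PP(\mathcal{E})\leq M^2$ with respect to $(\text{counting}\times\gamma)^{s}$. In particular the $f_i$ exist, and almost surely
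\[
\sum_{i\leq s}(\log f_i+\log\pi_i)\leq2\log M\qquad\text{for every }s.
\]
Since the weights are nonincreasing, summation by parts gives
\[
\sum_i\lambda_i\log f_i\leq2\log M+2\max_i\log(1/\pi_i).
\]
We have $\EE(1/\pi_i)\leq M^{10}$ and $\EE(1/f_i)\leq1$. Together with the bound on the partial sums, this makes all terms integrable. Jensen's inequality gives $\EE\max_i\log(1/\pi_i)\leq11\log M$, and therefore
\begin{equation}\label{eq:info}
\EE\sum_i\lambda_i\log f_i\leq24\log M .
\end{equation}

\emph{Coupling.} Apply \eqref{eq:T2} conditionally on $\FF_i$. This gives $\Delta_i'$, a measurable function of $\Delta_i$ and of what precedes it, whose conditional law given $\FF_i$ is $\gamma$. Define
\[
Z(a,\omega)=\sum_i\Delta'_i(a)\chi_\omega(j_i)X_{j_i}.
\]
The weight $\lambda_i$ is $\FF_i$-measurable, so Parseval's identity and \eqref{eq:info} yield
\begin{equation}\label{eq:couple}
\EE\avg_v\|y_X(v)-Z(v)\|^2=\frac1L\,\EE\sum_i\lambda_i\|\Delta_i-\Delta_i'\|^2\leq\frac{24\log M}L .
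\end{equation}
Given the masks, let $Z'$ be a centered complex Gaussian vector with covariance $I-\sum_jX_jX_j^*\succeq0$. Then $\EE\|Z'\|\leq3/\sqrt M$.

For each fixed $v$, the vector $Z(v)+Z'$ is exactly standard Gaussian. To see this, fix $\xi\in\CC^2$ and let $Z_s$ be the sum of the first $s$ terms of $Z(v)$. Then
\[
\exp\Big(\ii\re\langle Z_s,\xi\rangle+\tfrac14\sum_{i\leq s}|\langle X_{j_i},\xi\rangle|^2\Big)
\]
is a bounded martingale that starts at $1$. One more step, with increment $Z'$, ends at $\exp(\ii\re\langle Z(v)+Z',\xi\rangle+\frac14\|\xi\|^2)$. This identifies the characteristic function.

It now follows from \eqref{eq:couple} that $\EE\avg_v\psi(y_X(v))\leq\bar\psi+5\sqrt{\log M/L}+3/\sqrt M$, which contradicts \eqref{eq:violate}.
\end{proof}

Passing to random pixels costs only the Gaussian width.

\begin{lemma}[Random pixels]\label{lem:sample}
Let $L\geq\log M$ and $n\geq L^2$. Let $v_1,\dots,v_n$ be independent uniform vertices, independent of the masks. For every bounded set $T\ni0$ and every $1$-Lipschitz $\psi\colon\CC^2\to\mathbb{R}$,
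\[
\EE\sup_{x,h\in T}\Big[\avg_{i\leq n}\psi\big(y_x(v_i),y_h(v_i)\big)-\avg_{v\in V}\psi\big(y_x(v),y_h(v)\big)\Big]\leq C\,\frac{w(T)}{\sqrt n},
\]
where $C$ is an absolute constant. The supremum is nonnegative.
\end{lemma}

\begin{proof}
The last claim follows by taking $x=h=0$. Condition on the masks, symmetrize with Gaussian multipliers, and remove $\psi$ by the Sudakov--Fernique comparison. This bounds the left-hand side by a constant times
\[
\frac1n\,\EE\sup_{x\in T}\re\sum_ig_i\,y_x(v_i),
\]
with independent standard complex Gaussians $g_i$. If $v_i=(a_i,\omega_i)$, then
\[
\sum_ig_i\,y_x(v_i)=\sum_jx_j\sum_ad_a(j)Q_a(j),\qquad Q_a(j):=\sum_{i:\,a_i=a}g_i\chi_{\omega_i}(j).
\]
Now condition on the $g_i$ and the $v_i$ instead. The coefficients of the $x_j$ are independent centered complex Gaussians with variances $S_j=\sum_a|Q_a(j)|^2$. By another comparison, the expected supremum is at most $w(T)\max_j\sqrt{S_j}$.

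Let $n_a=\#\{i:a_i=a\}$ and $n_*=\max_an_a$. Given the vertices, and for fixed $j$, the $Q_a(j)$ are independent complex Gaussians with variances $n_a$. Thus $\exp(S_j/2n_*)$ has conditional mean at most $2^L$, and $\max_jS_j$ has conditional mean at most $2n_*(\log M+L\log2)\leq4Ln_*$. Similarly, $\EE\,\mathrm{e}^{n_a}\leq\mathrm{e}^{2n/L}$ gives $\EE n_*\leq\log L+2n/L\leq3n/L$. Hence $\EE\max_jS_j\leq12n$, which completes the proof.
\end{proof}

\begin{corollary}\label{cor:gauss}
Fix $\varepsilon>0$ and take $c_0$ sufficiently large in terms of $\varepsilon$. The following hold, with implied constants depending only on $\varepsilon$.
\begin{itemize}
\item[(i)] $V$ is $(\mathbb{B},\varepsilon)$-Gaussian, except with probability $\mathcal{O}(M^{-2})$.
\item[(ii)] If $0\in T\subseteq\mathbb{B}$, then a list of $n\geq L^2$ independent uniform vertices is $(T,\varepsilon)$-Gaussian, except with probability $\mathcal{O}(M^{-2}+w(T)/\sqrt n)$.
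\end{itemize}
\end{corollary}

\begin{proof}
We first reduce to finitely many test functions. Let $\Pi$ be the projection of $\CC^2$ onto the ball of radius $16/\varepsilon$, and let $\psi_0(y)=\|y-\Pi y\|$. For $x,h\in\mathbb{B}$, the mean of $\psi_0(\langle x,g\rangle,\langle h,g\rangle)$ is at most $\varepsilon/8$. If $\psi$ is $1$-Lipschitz with $\psi(0)=0$, then $|\psi-\psi\circ\Pi|\leq\psi_0$. By the Arzel\`a--Ascoli theorem, the functions $\psi\circ\Pi$ have a finite $\varepsilon/8$-net in the uniform norm. Consequently, agreement of means within $\varepsilon/4$ on this net and on $\psi_0$ implies agreement within $\varepsilon$ on all $1$-Lipschitz functions.

Apply Lemma~\ref{lem:full} to these functions and their negatives. This gives the coupling for all orthonormal pairs. Any pair in $\mathbb{B}$ is obtained from an orthonormal pair by a $2\times2$ matrix of norm at most $\sqrt2$, so (i) follows after rescaling $\varepsilon$. For (ii), use (i) with $\varepsilon/8$. Then apply Lemma~\ref{lem:sample} and Markov's inequality to bound the sampling error of each test function by $\varepsilon/8$.
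\end{proof}

\subsection{Guarantees for LPP}

The windows are drawn without knowledge of the signal. They nevertheless avoid any small set of dark vertices.

\begin{lemma}[Reliability of windows]\label{lem:route}
For every $\tau>0$ there is $\delta>0$, depending only on $\tau$, with the following property. Let $B\subseteq V$ satisfy $|B|\leq\delta|V|$. Let $v,v'$ be independent uniform vertices, with window $W$. With probability at least $1-\tau$, a path of $\Gamma$ inside $W\setminus B$ joins $v$ to $v'$.
\end{lemma}

\begin{proof}
Put $\tau_0=\min\{\tau/2,1/(3c^2)\}$, and choose $\delta$ so that $\beta:=5\delta\leq\min\{\tau_0/12,\alpha\tau_0/2\}$.

\emph{Hubs.} The vertices at frequency $\omega$ carry a copy of $H$. Delete the set $B_\omega$ of those that lie in $B$. If a component with more than $L/2$ vertices remains, call it the \emph{hub} at $\omega$. By the spectral gap, any other component $U$ sends at least $4|U|$ edges to $B_\omega$. Since $B_\omega$ meets at most $16|B_\omega|$ edges, at most $5|B_\omega|$ vertices at $\omega$ lie outside a hub. Let $\beta_a$ be the fraction of frequencies $\omega$ for which $(a,\omega)$ lies outside a hub. Then $\avg_a\beta_a\leq\beta$.

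A route $P$ for $t$ \emph{succeeds at $\omega$} if the hubs at $\omega$ and $\omega+t$ exist and are connected inside $(\ZZ_L\times(\omega+P))\setminus B$. Its failure probability is taken over $P$ and a uniform $\omega$. Call the route \emph{reliable} if this probability is at most $\tau_0$. The route $\{0\}$ fails with probability at most $\beta$, and $\{0,s_a\}$ fails with probability at most $2\beta_a$. Reversing a route does not change its failure probability, and enlarging it does not increase that probability.

\emph{Algorithm~\ref{alg:combine} preserves reliability.} Suppose its inputs are reliable. Let $f(\omega)$ be the probability that their concatenation $P$ fails at $\omega$. By a union bound, $\bar f:=\avg f\leq c\tau_0$. The probability that $P$ fails at $\omega$ and $P'$ fails at $\omega+s_a'$ is
\[
\avg_{\omega,a}f(\omega)f(\omega+s_a')\leq\bar f^2+\frac1{3c}\avg f^2\leq c^2\tau_0^2+\frac{\tau_0}3\leq\frac{2\tau_0}3,
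\]
by Fourier expansion, \eqref{eq:bias} and $f^2\le f$. Let $t$ be the total shift. The output succeeds at $\omega$ if $P$ does. It also succeeds if $P'$ succeeds at $\omega+s_a'$ and the four vertices with first coordinate $a$ and frequencies $\omega$, $\omega+s_a'$, $\omega+t$, $\omega+t+s_a'$ all lie in hubs. Each of these vertices is uniform in $V$. So the output fails with probability at most $2\tau_0/3+4\beta\leq\tau_0$.

\emph{Algorithm~\ref{alg:route} is reliable.} Let $S$ be the set of $a$ for which $P_a$ is not reliable. Initially $|S|\leq(2\beta/\tau_0)L\leq\alpha L$, by Markov's inequality. No index enters $S$ during a round. If a check meets $S$ only in $a$, then $a$ leaves $S$, by the previous step. By \eqref{eq:unique}, every round at least halves $S$, so $S$ is empty at the end of the loop. The binary tree then produces a reliable route for every $t$.

Finally, condition on the frequency difference $t$ of $v$ and $v'$. The frequency of $v$ is still uniform. The route succeeds and both $v$ and $v'$ lie in hubs, except with probability $\tau_0+2\beta\leq\tau$.
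\end{proof}

Given $\delta$, put $\eta=\sqrt{\delta/18}$. If $V$ is $(\mathbb{B},\eta\delta/2)$-Gaussian, then every unit vector $x$ satisfies
\begin{equation}\label{eq:dark}
\frac{\#\{v:|y_x(v)|\leq2\eta\}}{|V|}\leq\PP\big(|\langle x,g\rangle|\leq3\eta\big)+\frac\delta2\leq\delta .
\end{equation}
This already proves local decodability. With high probability over the masks, the following holds for \emph{every} nonzero $x\in\CC^M$: from at most $30R$ noiseless pixels, Algorithm~\ref{alg:path} returns the exact relative phase of two random vertices with probability at least $1-\tau$.

The next lemma shows that synchronization tolerates the remaining failures, without any pruning of the graph.

\begin{lemma}[Synchronization]\label{lem:sync}
Let $|\theta_i|=1$ and $|\hat\rho_{ii'}|\leq1$. Suppose that the average of $|\hat\rho_{ii'}-\theta_i\overline{\theta_{i'}}|$ over the edges of $G$ is at most $\tau\leq1$. Then the output of Algorithm~\ref{alg:lpp} satisfies $\min_{\phi}\avg_i|\hat\theta_i-\mathrm{e}^{\ii\phi}\theta_i|^2\leq160\sqrt\tau$.
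\end{lemma}

\begin{proof}
Let $A$ be the normalized adjacency matrix of $G$, let $e$ be the positive constant unit vector, and let $\Theta=\mathrm{diag}(\theta)$. By the spectral gap, every unit vector $\xi$ satisfies
\begin{equation}\label{eq:gap}
\min_\phi\|\xi-\mathrm{e}^{\ii\phi}e\|^2\leq2-2|\langle\xi,e\rangle|^2\leq4(1-\xi^*A\xi).
\end{equation}
Let $E$ be the entrywise modulus of $\hat A-\Theta A\Theta^*$. Then $e^*Ee\leq\tau$ and $\|E\|_{\mathrm{op}}\leq2$. Testing $\hat A$ on $\Theta e$ gives $u^*\hat Au\geq1-\tau$. The vector of moduli $|u|$ satisfies $|u|^*A|u|\geq u^*\hat Au$, so \eqref{eq:gap} gives $\||u|-e\|\leq2\sqrt\tau$. It follows that $|u|^*E|u|\leq\tau+8\sqrt\tau$, and hence $u^*\Theta A\Theta^*u\geq1-10\sqrt\tau$. By \eqref{eq:gap} again, $\|u-\mathrm{e}^{\ii\phi}\Theta e\|^2\leq40\sqrt\tau$ for some $\phi$. We conclude with the elementary inequality
\begin{equation}\label{eq:sgn}
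|\sgn y-\sgn y'|\leq2|y-y'|/|y|,
\end{equation}
applied to $y=\mathrm{e}^{\ii\phi}\theta_i$ and $y'=\sqrt n\,u_i$.
\end{proof}

The guarantee for LPP holds for an arbitrary set of signals, convex or not. The procedure does not need to know this set.

\begin{theorem}[Guarantee of LPP]\label{thm:lpp}
Fix $0<\varepsilon<1$ and take $c_0$ sufficiently large in terms of $\varepsilon$. Let $0\in T\subseteq\mathbb{B}$ with $w(T)\leq w$. Except with probability $\mathcal{O}(L^{-2})$, the measurement design has the following property. For every unit vector $x\in T$ and all noise with $\nsnr\geq LR$, the output of LPP satisfies
\[
\min_\phi\ \avg_{i\leq n}\big|\hat\theta_i-\mathrm{e}^{\ii\phi}\sgn y_x(v_i)\big|^2\leq\varepsilon .
\]
\end{theorem}

\begin{proof}
Set $\tau=(\varepsilon/480)^2$, take $\delta$ from Lemma~\ref{lem:route}, and put $\eta=\sqrt{\delta/18}$ and $\varrho=\tau\eta/(2R)$. By Corollary~\ref{cor:gauss}(i), we may assume that the masks satisfy \eqref{eq:dark} for all unit vectors. Since a standard complex Gaussian has mean modulus $\sqrt\pi/2<1$, we may also assume that $\avg_v|y_h(v)|\leq\|h\|$ for all $h$. We pass from a net to all of $T$ as in~\cite{PV}.

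\emph{A net.} By Sudakov's minoration, the unit vectors of $T$ contain a $\varrho$-net $\mathcal{N}$ with $\log|\mathcal{N}|\leq Cw^2/\varrho^2$. Call a window \emph{open} for $x_0\in\mathcal{N}$ if its two vertices are joined inside it by a path on which $|y_{x_0}|>2\eta$. Given the masks, a window is open with probability at least $1-\tau$, by Lemma~\ref{lem:route}. The $n/2$ windows of one matching of $G$ are independent. By Hoeffding's inequality, for every $x_0\in\mathcal{N}$ all but a fraction $2\tau$ of the windows are open, except with probability
\[
16\exp\big(Cw^2/\varrho^2-\tau^2n\big)\leq\mathrm{e}^{-L}.
\]

\emph{Between net points.} Let $T'=(T-T)\cap\varrho\,\mathbb{B}$, so that $w(T')\leq2w$. Consider the window of $v_i=(a_i,\omega_i)$ and $v_{i'}$. List its route as $t_1,\dots,t_{R/L}$, with repetitions if needed. The window is covered by the $R$ vertices $(a_i+a,\omega_i+t_\ell)$. Each of them is uniform in $V$, because $v_i$ is independent of $\omega_{i'}-\omega_i$ and hence of the route.

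For a fixed matching and a fixed pair $(a,\ell)$, we thus have $n/2$ independent uniform vertices. Apply Lemma~\ref{lem:sample} to them, with the set $T'$ and $\psi(y,y')=|y|$. Sum over $(a,\ell)$, average over the matchings, and use Markov's inequality. Except with probability $\mathcal{O}(Rw/\sqrt n)=\mathcal{O}(L^{-2})$, we obtain
\begin{equation}\label{eq:osc}
\sup_{h\in T'}\ \avg_W\sum_{v\in W}|y_h(v)|\leq R\varrho+\frac{\tau\eta}2=\tau\eta .
\end{equation}
Now take any unit $x\in T$, and $x_0\in\mathcal{N}$ within distance $\varrho$ of it. By \eqref{eq:osc}, at most a fraction $\tau$ of the windows contain a vertex with $|y_{x-x_0}|>\eta$. So all but a fraction $3\tau$ contain a connecting path on which $|y_x|>\eta$.

\emph{Noise.} Let $\mathrm{err}(W)$ be the sum, over the edges inside $W$, of the absolute errors in \eqref{eq:polar}. There are $8n$ windows and $N\leq480Rn$, so
\[
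\avg_W\mathrm{err}(W)\leq\frac{\|\nu\|_1}{24n}\leq\frac{20R}{\nsnr}\leq\frac{20}L\leq\frac{\tau^2\eta^2}4 .
\]
Hence all but a fraction $4\tau$ of the windows have both a path as above and $\mathrm{err}(W)\leq\tau\eta^2/4$.

In such a window, the path chosen by Algorithm~\ref{alg:path} has $|\hat e|\geq\eta^2/2$ on every edge. The true edge products along it are therefore nonzero, and their phases telescope. By \eqref{eq:sgn}, the output has error at most $4\,\mathrm{err}(W)/\eta^2\leq\tau$. In any other window the error is at most $2$. The average error is thus at most $9\tau$, and Lemma~\ref{lem:sync} gives the bound $480\sqrt\tau=\varepsilon$.
\end{proof}

\subsection{Main Theorem -- Guarantee for Structured Phase Retrieval}

LPP finds the phases up to a small constant error. The convex program removes this error, and it also removes the logarithmic factors from the noise amplification.

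\begin{theorem}\label{thm:main}
There are absolute constants $c_0$ and $C$ such that the following holds for all sufficiently large $M$. Let $\|\cdot\|_\sharp$ be any norm on $\CC^M$, and let $w\geq w(T_\sharp)$. The measurement design of Section~\ref{sec:alg} uses at most $C\log M$ masks and
\[
N\leq(1+w^2)\log^CM
\]
pixels. With probability at least $1-1/\log M$, it has the following property. For every $x\neq0$ with $\|x\|_\sharp\leq2\|x\|$, and for all noise with $\nsnr\geq\log^CM$, the function \eqref{eq:F} attains its minimum, and every minimizer $\tilde x$ satisfies
\[
\min_\phi\|\tilde x-\mathrm{e}^{\ii\phi}x\|\leq2\sigma(x)+\frac{20\|x\|}{\nsnr}.
\]
\end{theorem}

\begin{proof}
The counts follow from $N\leq480Rn$ and $R=L^{\kappa+1}$. Write $T=T_\sharp$, and let $\|h\|_T=\max\{\|h\|,\frac12\|h\|_\sharp\}$ be the norm with unit ball $T$. Fix a small absolute constant $\varepsilon$, to be determined at the end. Except with probability $\mathcal{O}(L^{-2})\leq1/\log M$, the conclusion of Theorem~\ref{thm:lpp} holds and, by Corollary~\ref{cor:gauss}(ii), both $(v_i)_{i\leq n}$ and $(v_i)_{i\leq m}$ are $(T,\varepsilon)$-Gaussian.

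The rest of the argument is deterministic, and its implied constants are absolute. By homogeneity we may take $\|x\|=1$, so that $x\in T$. Multiply $x$ by a phase so that $\phi=0$ in Theorem~\ref{thm:lpp}. For $h\in\CC^M$ write $g_h=\langle h,g\rangle$ and $h_\perp=h-\langle h,x\rangle x$. Then $g_h=\langle h,x\rangle g_x+g_{h_\perp}$, and $g_{h_\perp}$ is independent of $g_x$.

\emph{The anchor.} Let $h\in T$. Couple a uniform index $i\leq n$ with $g$ as in the definition of a Gaussian list. By \eqref{eq:sgn},
\[
\EE|\sgn y_x(v_i)-\sgn g_x|^2\leq4\,\PP(|g_x|\leq\varepsilon^{1/3})+4\varepsilon^{2/3}\leq8\varepsilon^{2/3}.
\]
Therefore $\EE|\hat\theta_i-\sgn g_x|^2=\mathcal{O}(\varepsilon^{2/3})$, and by the Cauchy--Schwarz inequality,
\[
\EE\big|\overline{\hat\theta_i}\,y_h(v_i)-\overline{\sgn g_x}\,g_h\big|\leq\varepsilon+\big(\EE|\hat\theta_i-\sgn g_x|^2\big)^{1/2}=\mathcal{O}(\varepsilon^{1/3}).
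\]
The mean of $\overline{\sgn g_x}\,g_h$ is $\frac{\sqrt\pi}2\langle h,x\rangle$. Also $|\sqrt{(z_i)_+}-|y_x(v_i)||\leq\sqrt{|\nu_i|}$, so
\[
\big|b-\tfrac{\sqrt\pi}2\big|\leq\varepsilon+\sqrt{2/\nsnr}\leq2\varepsilon .
\]
In particular $\frac45\leq b\leq1$. Together, these estimates give
\begin{equation}\label{eq:anchor}
|\langle h,q\rangle-\langle h,x\rangle|\leq\mathcal{O}(\varepsilon^{1/3})\|h\|_T\qquad\text{for all }h\in\CC^M.
\end{equation}
Taking $h=x$ shows that $\langle x,q\rangle=1+\mathcal{O}(\varepsilon^{1/3})$. We rotate $x$ once more, by an angle $\mathcal{O}(\varepsilon^{1/3})$, so that $\langle x,q\rangle$ is real. The estimate \eqref{eq:anchor} remains valid.

\emph{The loss.} Since $|y_{x+h}|^2\geq|y_x|^2+2\re(\overline{y_x}y_h)$, the first term of $F$ increases from $x$ to $x+h$ by at least
\begin{equation}\label{eq:loss}
2\avg_{i\leq m}\Big(\re\big(\overline{y_x(v_i)}\,y_h(v_i)\big)\Big)_+-\avg_{i\leq m}|\nu_i| .
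\end{equation}
Let $Q=\re(\overline{g_x}g_h)$. For $h\in T$, couple a uniform index $i\leq m$ with $g$. Outside an event of probability at most $\sqrt\varepsilon$, the coupled pairs are within $\sqrt\varepsilon$ of each other, and then their products differ by at most $\sqrt\varepsilon(|g_x|+|g_h|)+\varepsilon$. The exceptional event contributes at most $\sqrt2\,\varepsilon^{1/4}$ to $\EE Q_+$, because $\EE Q^2\leq2$. By homogeneity, for every $h$ the first term of \eqref{eq:loss} is at least
\[
2\,\EE Q_+-\mathcal{O}(\varepsilon^{1/4})\|h\|_T=\EE|Q|+\re\langle h,x\rangle-\mathcal{O}(\varepsilon^{1/4})\|h\|_T .
\]
Now $Q=\re\langle h,x\rangle|g_x|^2+\re(\overline{g_x}g_{h_\perp})$. Given $g_x$, the second summand is symmetric, and its mean absolute value is $\frac12\|h_\perp\|$. Hence
\[
\EE|Q|\geq\max\big\{|\re\langle h,x\rangle|,\tfrac12\|h_\perp\|\big\}\geq\tfrac13\big(\|h\|-|\im\langle h,x\rangle|\big).
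\]

\emph{Growth of $F$.} Only the anchor term of $F(\xi)$ depends on the global phase of $\xi$. Rotating $\xi$ to make $\langle\xi,q\rangle$ nonnegative does not increase $F$, and it strictly decreases $F$ if $\langle\xi,q\rangle$ was not real. We may thus restrict to $\xi=x+h$ with $\langle h,q\rangle$ real. For such $h$, \eqref{eq:anchor} gives $|\im\langle h,x\rangle|\leq\mathcal{O}(\varepsilon^{1/3})\|h\|_T$. It also shows that the anchor term cancels $\re\langle h,x\rangle$ up to the same error. By \eqref{eq:sigma},
\[
\frac b{10}\big(\|x+h\|_\sharp-\|x\|_\sharp\big)\geq\frac2{25}\|h\|_\sharp-\frac15\|h\|-\frac15\sigma(x).
\]
Add the three contributions and use $\avg_{i\leq m}|\nu_i|\leq2/\nsnr$. For $\varepsilon$ small enough,
\begin{align*}
F(x+h)-F(x)&\geq\frac2{15}\|h\|+\frac2{25}\|h\|_\sharp-\mathcal{O}(\varepsilon^{1/4})\|h\|_T-\frac{\sigma(x)}5-\frac2{\nsnr}\\
&\geq\frac1{10}\|h\|_T-\frac{\sigma(x)}5-\frac2{\nsnr}.
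\end{align*}
So $F$ is coercive on this real subspace and attains its minimum. At a minimizer the left-hand side is nonpositive, and the error bound follows.
\end{proof}

The examples of Section~\ref{sec:alg} now give the following statement.

\begin{corollary}\label{cor:examples}
The same $\mathcal{O}(\log M)$ masks allow, with high probability, efficient recovery of
\begin{itemize}
\item all signals that are $k$-sparse in any given orthonormal basis, from $k\,\mathrm{polylog}(M)$ pixels;
\item all signals with $k$ nonzero blocks of size $\ell$, from $k\ell\,\mathrm{polylog}(M)$ pixels;
\item all square images of rank $r$, from $r\sqrt M\,\mathrm{polylog}(M)$ pixels.
\end{itemize}
Up to a global phase, recovery is exact without noise, and the relative error is at most $20/\nsnr$ whenever $\nsnr\geq\log^CM$.
\end{corollary}

Each pixel count matches the number of degrees of freedom up to logarithmic factors. The number of masks is optimal up to a constant, already for $2$-sparse signals and for any number of pixels. To state this, call the \emph{power} of a design the average of $\|d\|^2/M$ over its pixels $(d,\omega)$. Our design has power at most $4$ with high probability.

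\begin{proposition}[Logarithmically many masks are needed]\label{prop:lower}
Consider a design with $L'$ masks and power at most $A$. Suppose that some decoder recovers every $2$-sparse $x$, up to phase, with error at most $K\|x\|/\nsnr$ whenever $\nsnr$ is sufficiently large. Then
\[
L'\geq\frac{\log(M/2)}{\log(1+4AK)}.
\]
\end{proposition}

\begin{proof}
Let $I_j\in\mathbb{R}^N$ list $|d(j)|^2$ over the pixels $(d,\omega)$ of the design. These vectors lie in a subspace of dimension at most $L'$, which we equip with the norm $\|\cdot\|_1/N$. For $j\neq j'$ and small $t>0$, put $x_\pm=(1\pm t)e_j+(1\mp t)e_{j'}$. Their distance up to phase is $2\sqrt2\,t$, and their intensity vectors differ by $4t(I_j-I_{j'})$.

The noiseless data of $x_-$ are decoded exactly, and they are also noisy data for $x_+$. Since $\|x_+\|\geq\sqrt2$, the error bound forces $\|I_j-I_{j'}\|_1/N\geq1/K$. At least $M/2$ of the $I_j$ have norm at most $2A$. Comparing volumes gives $M/2\leq(1+4AK)^{L'}$.
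\end{proof}

\section{Conclusion and Future Work}

We have shown that the strategy of~\cite{BM}, which recovers phases first and uses structure afterwards, can be carried out within an optimal number of coded diffraction patterns. The guarantee (Theorem~\ref{thm:main}) is uniform over signals, is stable under adversarial noise, and applies to structure described by any norm. The phase recovery step (Theorem~\ref{thm:lpp}) applies to every set of small Gaussian width, so it is also available for nonconvex signal models.

Two logarithmic losses remain. The first is the overhead in pixels. Its exponent is large, so our result is asymptotic and is not yet a practical design. It would be interesting to know whether $\mathcal{O}(w^2+\log M)$ pixels can suffice for a uniform and efficient method. The second is the threshold on $\nsnr$, which arises because phase errors add up along paths. We do not know whether an efficient method with $\mathcal{O}(\log M)$ masks can tolerate a constant level of adversarial noise for all signals that are sparse in a general basis.

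Our masks are built from Gaussian vectors and are deliberately correlated. Only Corollary~\ref{cor:gauss} and Lemma~\ref{lem:sample} are needed from the base masks, and proving them for bounded or explicit masks would bring the method closer to hardware. A further question is whether independent random masks, which contain no planted interference, also produce locally decodable patterns.

\end{document}
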